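# Bounding the Savings of Unsteady Operation in Heated Oil Pipeline Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heated oil pipelines are usually optimized over steady schemes, in which every pump and furnace keeps one setting. This paper asks how much can be saved by varying the settings in time while the flow, the prices and the safety bounds stay fixed. We add transport delays to the mixed integer model of Yang et al. (2019) and keep the conditions under which they solve it globally. Periodic operation can beat their global optimum. For one station with constant speed pumps, the supremum of the saving is exactly 25%. For any number of stations and any pumps, the saving never exceeds 50%. More precisely, unsteady operation can always be replaced by a steady scheme with at most $\alpha$ times its fuel cost and $\beta$ times its power cost if and only if $1/\alpha+1/\beta\le1$. The proof rests on a pricing inequality for nonconvex chain problems with two-sided state bounds. Pipelines with savings approaching $4/9$ show that the 50% bound cannot be lowered much.

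## 1. Introduction

Viscous crude oil is moved through a pipeline by two kinds of equipment. Pumps supply head, and furnaces reduce the head lost to friction. The heated oil pipeline (HOP) problem asks for the cheapest combination of the two that keeps all heads and temperatures within safe limits.

The two act on different time scales. A pump changes the pressure downstream almost at once, while heat travels with the oil and may take days to reach the next station. A furnace can therefore send a hot slug down the line, and a pump can rest while the slug passes a critical stretch. A steady model cannot express this. It is natural to ask whether the best steady scheme is really the cheapest way to deliver a constant flow and, if not, how far from the cheapest it can be.

Steady and unsteady operation have been compared in several fields. Bittanti et al. (1973) gave a local test for improvement by periodic control. Angeli et al. (2012) and Müller et al. (2015) related the optimality of steady operation to convexity and dissipativity. Massas and Margaliot (2026) proved that periodic rates cannot raise the throughput of the ribosome flow model. For pipelines, Wang et al. (2009) simulated batches of crude oils with different inlet temperatures, and Foggi Rota et al. (2022) found numerically that pulsing the flow can save pumping energy. The closest work is that of Yang et al. (2019). They formulated the steady HOP problem as a mixed integer nonlinear program, proved that its continuous relaxation is equivalent to a convex one, and solved it globally by branch-and-bound. We know of no earlier constant bound on what unsteady operation can save in this problem.

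The difficulty comes from the on-off pumps. Averaging over time only gives a solution of the continuous relaxation, which can be arbitrarily cheaper than every steady scheme. For fixed temperatures, choosing the pumps resembles lot-sizing with bounded inventory (Love 1973) and interval knapsack covering. Li (2016) rounds a strengthened relaxation of the latter problem at the loss of a factor 10. We avoid rounding and work directly with the nonconvex value function.

We make four contributions. Firstly, we show that periodic operation can beat the global steady optimum with a single pump and a single furnace. Secondly, we prove a pricing inequality for chain problems (Theorem 1). Thirdly, we derive from it the exact trade-off between fuel and power, and hence a factor 2 that is independent of the pipeline (Theorem 2). Finally, we show that the worst factor is exactly $4/3$ for one station with constant speed pumps and at least $9/5$ in general (Theorems 3 and 4).

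Section 2 sets up the models. Section 3 constructs steady temperatures from unsteady ones, and Section 4 chooses the pumps. Section 5 gives the worst-case results, and Section 6 lists what remains open. The proofs are collected in the Appendix.

## 2. The Steady and Unsteady Models

### 2.1. The Steady Model, Assumptions and Notations

There are $N$ pumping stations followed by a terminal. The pipe from station $j$ to station $j+1$, called section $j$, consists of segments $r=1,\dots,N_j$.

**Table 1. Notations.**

| Symbol | Meaning |
|---|---|
| $x_j,\ y_j$ | numbers of running constant speed pumps (CSPs) and shifted speed pumps (SSPs) |
| $H_j^{CP},\ \Delta H_j^{SP}$ | head of one CSP (a constant) and total head of the SSPs |
| $T_j^{in},\ T_j,\ \Delta T_j$ | inlet temperature, outlet temperature and temperature rise at station $j$ |
| $H_j^{in},\ H_{j0},\ H_{jr}$ | inlet head, outlet head and head at the end of segment $r$ |
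| $F_{jr},\ \Delta Z_{jr}$ | friction loss and elevation difference (a constant) of a segment |
| $a_j(T),\ \varphi_{jr}(T)$ | arrival temperature and segment friction when the outlet temperature is $T$ |

After the temperatures inside the pipes are eliminated, the model of Yang et al. (2019) has the following constraints for all $j$ and $r$:

$$H_{j0}\le H_j^{in}+x_jH_j^{CP}+\Delta H_j^{SP},\tag{1}$$

$$H_{jr}=H_{j,r-1}-F_{jr}-\Delta Z_{jr},\qquad H_{j+1}^{in}=H_{jN_j},\tag{2}$$

$$x_j\in[\underline x_j,\overline x_j]\cap\mathbb Z,\quad y_j\in[\underline y_j,\overline y_j]\cap\mathbb Z,\quad y_j\underline H_j^{SP}\le\Delta H_j^{SP}\le y_j\overline H_j^{SP},\tag{3}$$

$$T_j=T_j^{in}+\Delta T_j,\qquad \Delta T_j\ge0,\tag{4}$$

$$\text{each head and each temperature lies in its own prescribed compact interval,}\tag{5}$$

$$T_{j+1}^{in}=a_j(T_j),\qquad F_{jr}=\varphi_{jr}(T_j).\tag{6}$$

The values $H_1^{in}$ and $T_1^{in}$ are fixed, the pump data are nonnegative, and each $a_j$ is affine and increasing. Underlines and overlines denote lower and upper bounds. Constraint (1) is an inequality because each station has a pressure regulator. The cost is the sum of

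$$C_{fuel}=\sum_j\kappa_j\Delta T_j\quad\text{and}\quad C_{power}=\sum_j\left(w_jx_j+w_j'\Delta H_j^{SP}\right),$$

with nonnegative coefficients. We call this problem (HOP), its feasible points *steady schemes*, and its optimal value $C_s$.

**Assumption 1.** Each $\varphi_{jr}$ is continuous, convex and nonincreasing on $[\underline T_j,\overline T_j]$.

**Assumption 2.** For each $j$, there are heads $\tilde H_{j0},\dots,\tilde H_{jN_j}$ within their bounds that satisfy (2) with $F_{jr}=\varphi_{jr}(\overline T_j)$.

Assumption 2 says that each section can carry the hottest permitted oil. The two assumptions follow from Assumption 2 and the hypothesis of Lemma 2 in Yang et al. (2019), respectively. Their preprocessing procedure enforces the second one by lowering $\overline T_j$ if necessary.

### 2.2. The Unsteady Model with an Example

The flow stays constant. Let $\tau_{jr}$ be the travel time from station $j$ to the end of segment $r$, so that $0=\tau_{j0}<\dots<\tau_{jN_j}$. Each parcel of oil cools as in the steady model, and the friction of a segment is averaged over the oil it currently contains. Thus (6) becomes

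$$T_{j+1}^{in}(t)=a_j\big(T_j(t-\tau_{jN_j})\big),\qquad F_{jr}(t)=\frac1{\tau_{jr}-\tau_{j,r-1}}\int_{\tau_{j,r-1}}^{\tau_{jr}}\varphi_{jr}\big(T_j(t-\tau)\big)\,d\tau.\tag{7}$$

A *schedule* gives all variables as measurable functions of $t\in\mathbb R$ that satisfy (1)–(5) and (7) at every instant. It need not be periodic. A *cost pair* $(G,P)$ of a schedule is a limit point, as $t\to\infty$, of the average of $(C_{fuel},C_{power})$ over $[0,t]$. Let $C_u$ be the infimum of $G+P$ over all schedules and their cost pairs. Constant schedules are exactly the steady schemes, so $C_u\le C_s$.

Most of our examples are *linear instances*, defined as follows. The pipes are insulated, so $a_j(T)=T$. The excess temperature $u=T-T_1^{in}$ is restricted to $[0,U]$, and friction is affine and decreasing in $u$. A segment of *type* $(\tau,\gamma,d)$ has travel time $\tau$ and changes the head by

$$\gamma\,\bar u(t)-d,$$

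where $\bar u(t)$ is the mean of $u$ over the segment. The first inlet head and all lower head bounds are 0. Upper head bounds are too large to matter unless they are specified.

Every type with $\tau,\gamma>0$ can be realized. For a hydraulically smooth pipe of length $L$ and diameter $D$, we have $\tau\propto LD^2$ and $\gamma\propto LD^{-4.75}$, and the elevation difference sets $d$.

**Example 1.** Let $0<\varepsilon<q<1$ and $U=1$. There is one station, with $\kappa_1=1$ and one CSP of head $\varepsilon$ and cost $w$. It is followed by two segments of equal diameter, of types $(\varepsilon,\varepsilon,\varepsilon)$ and $(1,1,q)$.

In a steady scheme with the pump off, the first segment forces $u=1$. With the pump on, the second segment forces $\varepsilon u+u\ge q$. Hence

$$C_s=\min\{1,\ w+q/(1+\varepsilon)\}.$$

Now use period 1 and no throttling. Heat to $u=1$ during $[0,q)$, and do not heat otherwise. The second segment always has $\bar u=q$, so it does not change the head. The first segment is entirely hot during $[\varepsilon,q]$, so the pump can be off during that time. The head after the first segment stays in $[0,\varepsilon]$, and the cost pair is

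$$(G,P)=\big(q,\ w(1-q+\varepsilon)\big).$$

For $q=w=1/2$ and $\varepsilon=1/50$, this schedule costs $0.76$ against $C_s=101/102$, a saving of 23.2%. The same heat is used twice: its average serves the long segment, and its peak serves the short one.

## 3. From a Schedule to Steady Temperatures

### 3.1. Snapshots and Hot Averages

We first observe a schedule at a random instant.

**Lemma 1.** *Suppose Assumption 1 holds and $(G,P)$ is a cost pair of a schedule. There is a random vector of all the variables, defined on an atomless probability space, such that*

*(i) (1)–(5) hold almost surely, $\mathbb EC_{fuel}=G$ and $\mathbb EC_{power}=P$;*

*(ii) $T_{j+1}^{in}$ has the same distribution as $a_j(T_j)$;*

*(iii) $\mathbb E(v-F_{jr})^+\le\mathbb E(v-\varphi_{jr}(T_j))^+$ for all $v\in\mathbb R$.*

We call this vector a *snapshot*. For $q\in(0,1]$ and a bounded random variable $Y$, let

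$$M_q(Y)=\max\{\mathbb E[Y\mid A]:\Pr(A)=q\}.$$

This is the conditional value-at-risk (Rockafellar and Uryasev 2002). Our steady scheme will hold station $j$ at $\theta_j=M_q(T_j)$, its mean outlet temperature over the hottest fraction $q$ of the time.

**Lemma 2.** *Suppose Assumption 1 holds, and fix a snapshot and $q\in(0,1]$.*

*(i) The outlet temperatures $\theta_j$ satisfy all temperature constraints of (HOP). The resulting rise at station $j$ is at most $\mathbb E\Delta T_j/q$.*

*(ii) There are numbers $s_{jr}\ge0$ and random variables $S_{jr}\ge0$ with*

$$F_{jr}\ge\varphi_{jr}(\theta_j)+s_{jr}-S_{jr},\qquad\mathbb ES_{jr}\le q\,s_{jr}.\tag{8}$$

### 3.2. The Continuous Relaxation

The next lemma is essentially Lemma 2 of Yang et al. (2019). We include their argument because we need it to preserve the pump settings.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Let a vector satisfy (1)–(6), except that only $F_{jr}\ge\varphi_{jr}(T_j)$ is required. Then it can be made a steady scheme by changing only the heads and frictions.*

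With the standard averaging argument for convex systems (cf. Angeli et al. 2012), this shows that any saving is due to the discreteness of the pumps.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold. If integrality is dropped from (3) in both models, their optimal values coincide.*

Proposition 1 gives no constant bound on $C_s/C_u$. For instance, if heating is not allowed and only a fraction $\varepsilon$ of the head of one pump is needed, the relaxation has value $\varepsilon C_s$.

## 4. The Pricing Inequality and the Main Bound

### 4.1. A Pricing Inequality for Chain Problems

Once the temperatures are fixed, the choice of pumps is an instance of the following *chain problem*. We are given compact intervals $[\underline h_k,\overline h_k]$ for $k=0,\dots,n$, with $\underline h_0=\overline h_0$. We are also given nonempty compact sets $\mathcal A_k\subset\mathbb R\times[0,\infty)$ of gain-cost pairs for $k=1,\dots,n$. For a vector $s\in\mathbb R^n$ of free supplies of head, let

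$$V(s)=\min\Big\{\sum_{k=1}^nc_k:\ (p_k,c_k)\in\mathcal A_k,\ \ h_k\le h_{k-1}+p_k+s_k,\ \ \underline h\le h\le\overline h\Big\},$$

with $V(s)=+\infty$ if the problem is infeasible. The function $V$ is generally neither convex nor continuous. Nevertheless, its value can be distributed over the supplies in the following sense.

**Theorem 1.** *Suppose all $s_k>0$ and $V(s)<\infty$. There is a price vector $\pi\ge0$ such that*

$$\pi^{\top}s=V(s)\qquad\text{and}\qquad V(S)\ge V(s)-\pi^{\top}S\quad\text{for all }S\ge0.$$

The proof assigns each unit of the cost $V(s)$ to a stretch of the chain, starting at an upper bound and ending at a lower bound. It then spreads that unit evenly over the supply in the stretch. The stretches may overlap heavily, and the main step is to show that the total charge to any step still does not exceed its cost.

**Corollary 1.** *Let $q\in(0,1)$ and $s\ge0$. Let $S\ge0$ be a random vector with $\mathbb ES\le qs$ and $V(S)<\infty$ almost surely. Then*

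$$(1-q)V(s)\le\mathbb EV(S).$$

The components of $S$ may be arbitrarily dependent, and the pumps on the right-hand side are chosen with full knowledge of $S$.

### 4.2. The Trade-off Between Fuel and Power

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $(G,P)$ is a cost pair of a schedule. For every $q\in(0,1)$, there is a steady scheme with*

$$C_{fuel}\le\frac Gq,\qquad C_{power}\le\frac P{1-q}.\tag{9}$$

*Consequently,*

$$C_s\le\big(\sqrt G+\sqrt P\big)^2\qquad\text{and}\qquad C_s\le2C_u.$$

*Conversely, let $\alpha,\beta>0$ satisfy $1/\alpha+1/\beta>1$. Then some instance satisfying both assumptions has a schedule for which no steady scheme has both $C_{fuel}\le\alpha G$ and $C_{power}\le\beta P$.*

**Remark 1.** The only property of the pumps used for (9) is that each station offers a compact set of head-cost pairs with nonnegative costs. The bound therefore also covers unequal pumps and nonlinear pump efficiencies. It remains true if schedules pay extra for switching.

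## 5. Worst-Case Results

For a single station with CSPs, Example 1 is asymptotically the worst case.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $N=1$, and there is no SSP. Then $C_s\le\frac43C_u$, and the constant $4/3$ cannot be lowered.*

Longer pipelines allow much larger savings, because one hot slug can relieve many stations in turn.

**Theorem 4.** *For every $\varepsilon>0$, there is a linear instance satisfying Assumptions 1 and 2 with $C_s\ge(9/5-\varepsilon)C_u$ and $C_u>0$. It has 72 pumping stations with identical pumps and identical furnaces.*

The schedule in the proof spends $4.5$ on fuel and $4.5$ on power. Table 2 gives lower bounds for the steady schemes, in the limit of the construction.

**Table 2. Lower Bounds on the Steady Cost in Theorem 4.**

| Final excess temperature | Fuel | Power | Total |
|---|---|---|---|
| $1$ to $8/5$ | $4.5$ | $12$ | $16.5$ |
| $8/5$ to $2$ | $7.2$ | $9$ | $\mathbf{16.2}$ |
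| $2$ to $16/7$ | $9$ | $8$ | $17$ |
| $16/7$ to $4$ | $72/7$ | $6$ | $114/7\approx16.29$ |
| $4$ or more | $18$ | $0$ | $18$ |

Finally, neither assumption can be omitted.

**Proposition 2.** *The ratio $C_s/C_u$ is unbounded over feasible instances with one station if either Assumption 2 or the convexity in Assumption 1 is dropped.*

Thus the tightening of $\overline T_j$ in the preprocessing of Yang et al. (2019), which removes no steady scheme, can remove schedules that are cheaper by an arbitrary factor. Theorem 2 applies to all schedules that respect the tightened bounds.

## 6. Some Concluding Remarks

The conditions that make the relaxation of the HOP problem convex do not make steady operation optimal. They do limit the loss to a factor 2, whatever the length of the line and the sizes of the pumps. The trade-off (9) and the one-station factor $4/3$ are sharp. We have not determined the worst ratio of total costs for general pipelines, which lies between $9/5$ and $2$.

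Our examples are worst-case constructions, and the one in Theorem 4 uses widely separated scales. They do not predict the saving on a real line. Model (7) also neglects heat storage in the soil, axial mixing and pressure surges. Estimating the saving with these effects, and bounding it when the flow may vary as well, are left for further work.

## Appendix. Proofs of Propositions, Lemmas and Theorems

**Proof of Lemma 1.** Choose $t_\nu\to\infty$ along which the average costs tend to $(G,P)$. Consider the distribution of the variables at a uniformly random time in $[0,t_\nu]$. Constraints (1)–(5) define a compact set, so a subsequence of these distributions converges weakly to a distribution on that set. Realize the limit on an atomless space. This gives (i).

Shifting time by a bounded amount changes the average of a bounded function over $[0,t_\nu]$ by $O(1/t_\nu)$. By (7), $\mathbb Eg(T_{j+1}^{in})=\mathbb Eg(a_j(T_j))$ for every continuous $g$, which is (ii). By (7) and Jensen's inequality, $(v-F_{jr}(t))^+$ is at most the mean of $(v-\varphi_{jr}(T_j(t-\tau)))^+$ over $\tau\in[\tau_{j,r-1},\tau_{jr}]$. Averaging over $t$ and passing to the limit gives (iii). ∎

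**Proof of Lemma 2.** Let $Y$ take values in a compact interval. Since the space is atomless, there are a number $\lambda$ in that interval and an event $A$ of probability $q$ with $Y\ge\lambda$ on $A$ and $Y\le\lambda$ off $A$. This event attains $M_q(Y)$, so $M_q(Y)$ depends only on the distribution of $Y$. By its definition, $M_q$ is monotone and subadditive, commutes with increasing affine maps, and satisfies $M_q(Y)\le\mathbb EY/q$ for $Y\ge0$.

(i) Put $\theta_j^{in}=M_q(T_j^{in})$. By monotonicity, $\theta_j^{in}$ and $\theta_j$ satisfy their bounds. Lemma 1(ii) gives $\theta_{j+1}^{in}=a_j(\theta_j)$. From (4),

$$\theta_j^{in}\le\theta_j\le\theta_j^{in}+M_q(\Delta T_j)\le\theta_j^{in}+\mathbb E\Delta T_j/q.$$

(ii) Take $\lambda$ and $A$ as above for $Y=T_j$, and write $\varphi=\varphi_{jr}$. Define

$$s_{jr}=\varphi(\lambda)-\varphi(\theta_j),\qquad S_{jr}=(\varphi(\lambda)-F_{jr})^+.$$

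Since $\theta_j\ge\lambda$, we have $s_{jr}\ge0$. The first inequality of (8) is immediate. Lemma 1(iii), the monotonicity of $\varphi$ and Jensen's inequality give in turn

$$\mathbb ES_{jr}\le\mathbb E(\varphi(\lambda)-\varphi(T_j))^+=q\big(\varphi(\lambda)-\mathbb E[\varphi(T_j)\mid A]\big)\le q\,s_{jr}.\qquad∎$$

**Proof of Lemma 3.** Fix a section and omit its index $j$. Let $L_r=\sum_{i=1}^r(\varphi_i(T)+\Delta Z_i)$, with $L_0=0$. Since $F_i\ge\varphi_i(T)\ge\varphi_i(\overline T)$,

$$H_r-H_{r'}\ \ge\ L_{r'}-L_r\ \ge\ \tilde H_r-\tilde H_{r'}\qquad(r\le r').\tag{10}$$

Set $H_0'=\min\{H_0,\min_r(\overline H_r+L_r)\}$ and $H_r'=H_0'-L_r$. These heads have the exact frictions and satisfy the upper bounds.

If $H_0'=H_0$, then (10) gives $H_r'\ge H_r$ for all $r$. Otherwise $H_{r_1}'=\overline H_{r_1}$ for some $r_1$. Then (10) gives $H_r'\ge H_r$ for $r\ge r_1$ and $H_r'\ge\tilde H_r$ for $r<r_1$.

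In both cases the lower bounds hold, the outlet head has not increased, and the arrival head has not decreased. Hence (1) is preserved when the change is made in every section. ∎

**Proof of Proposition 1.** Lemmas 1–3 do not use integrality. Take a snapshot and apply Lemma 2 with $q=1$, so that $\theta_j=\mathbb ET_j$. By (8), $\mathbb EF_{jr}\ge\varphi_{jr}(\theta_j)$. The expectation of the snapshot satisfies all the other constraints, which are now linear, and has cost $G+P$. Lemma 3 turns it into a steady solution of the same cost. Conversely, every steady solution is a constant schedule. ∎

**Proof of Theorem 1.** If $V(s)=0$, take $\pi=0$. Assume now that $V(s)>0$. For a set $I$ of indices, write $s(I)=\sum_{k\in I}s_k$, and similarly $S(I)$.

*Step 1: the prices.* For $0\le k\le n$ and $h\in\mathbb R$, let $V_k(h)$ be the least cost of steps $k+1,\dots,n$ under the supply $s$, starting from any $h_k\in[\underline h_k,\overline h_k]$ with $h_k\le h$. It is $+\infty$ if there is no solution. The following properties hold.

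(a) $V_k$ is nonincreasing, and its minimum is $V_k(\overline h_k)$.

(b) $V_{k-1}(h)\le c+V_k(h+p+s_k)$ for $h\in[\underline h_{k-1},\overline h_{k-1}]$ and $(p,c)\in\mathcal A_k$.

(c) $V_k(\overline h_k)$ is nonincreasing in $k$, since deleting the first step of a solution does not increase its cost.

Also, $V_0(\overline h_0)=V(s)$ and $V_n(\underline h_n)=0$. For each cost level $\ell\in(0,V(s))$, we may therefore define

$$i(\ell)=\max\{k:V_k(\overline h_k)>\ell\},\qquad e(\ell)=\min\{k:V_k(\underline h_k)\le\ell\}.$$

Both are nonincreasing functions of $\ell$. For $k\le i(\ell)$, (a) and (c) give $V_k(\underline h_k)>\ell$, so $i(\ell)<e(\ell)$. Put $I(\ell)=\{i(\ell)+1,\dots,e(\ell)\}$ and

$$\pi_k=\int_0^{V(s)}\frac{\mathbf 1[k\in I(\ell)]}{s(I(\ell))}\,d\ell.$$

Then $\pi^\top s=V(s)$, and it remains to prove

$$V(S)\ge\int_0^{V(s)}\frac{s(I(\ell))-S(I(\ell))}{s(I(\ell))}\,d\ell.\tag{11}$$

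We may assume $V(S)<\infty$. Fix an optimal solution $(h_k,p_k,c_k)$ for the supply $S$. For $\omega\in\mathbb R$, set

$$W_k=\sum_{m=1}^k(s_m-S_m),\qquad z_k(\omega)=h_k+W_k-\omega,\qquad g_k(\omega)=V_k(z_k(\omega)).$$

Each $g_k$ is nondecreasing. Moreover,

$$z_k(\omega)\le z_{k-1}(\omega)+p_k+s_k.\tag{12}$$

For $k\in I(\ell)$, define

$$\Omega_k(\ell)=\{\omega:\ W_{i(\ell)}<\omega<W_{e(\ell)},\ \ \ell-c_k<g_k(\omega)\le\ell\}.$$

Let $\Omega_k(\ell)=\emptyset$ if $k\notin I(\ell)$. These conditions define Borel sets of pairs $(\ell,\omega)$. We write $|\cdot|$ for Lebesgue measure.

*Step 2: every level is crossed.* We claim that

$$\sum_k|\Omega_k(\ell)|\ge W_{e(\ell)}-W_{i(\ell)}=s(I(\ell))-S(I(\ell)).\tag{13}$$

Write $i=i(\ell)$ and $e=e(\ell)$, and let $W_i<\omega<W_e$. It suffices to find $k$ with $\omega\in\Omega_k(\ell)$. We suppress the argument $\omega$.

By (a), $g_i\ge V_i(\overline h_i)>\ell$. Since $z_e>h_e\ge\underline h_e$, we have $g_e\le\ell$. So some $k\in I(\ell)$ satisfies $g_{k-1}>\ell\ge g_k$.

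Next, $z_{k-1}\le\overline h_{k-1}$. If $k-1=i$, this holds because $z_i<h_i$. If $k-1>i$, it holds because $V_{k-1}(\overline h_{k-1})\le\ell<V_{k-1}(z_{k-1})$.

Hence $h=\max\{z_{k-1},\underline h_{k-1}\}$ lies in $[\underline h_{k-1},\overline h_{k-1}]$. We have $V_{k-1}(z_{k-1})>\ell$, and also $V_{k-1}(\underline h_{k-1})>\ell$ because $k-1<e$. By (b), (12) and (a),

$$\ell<V_{k-1}(h)\le c_k+V_k(h+p_k+s_k)\le c_k+g_k.$$

Thus $\omega\in\Omega_k(\ell)$, which proves (13).

*Step 3: no step is overcharged.* We claim that for each $k$,

$$\int_0^{V(s)}\frac{|\Omega_k(\ell)|}{s(I(\ell))}\,d\ell\le c_k.\tag{14}$$

If $c_k=0$, all the sets are empty. Otherwise fix $\xi\in[0,c_k)$. Let $\ell_1<\dots<\ell_R$ be the levels in $(\xi+c_k\mathbb Z)\cap(0,V(s))$ with $k\in I(\ell)$, and suppose there is at least one.

The intervals $(\ell_m-c_k,\ell_m]$ are disjoint and $g_k$ is nondecreasing. So for $m<m'$, every point of $\Omega_k(\ell_m)$ is smaller than every point of $\Omega_k(\ell_{m'})$. Discard the levels whose sets are empty and renumber the rest. If none remain, the sum below is 0. Otherwise, the remaining sets are disjoint and all lie between $W_{i(\ell_1)}$ and $W_{e(\ell_R)}$.

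Let $J=\{i(\ell_1)+1,\dots,e(\ell_R)\}$. It contains $k$. Since $i(\cdot)$ and $e(\cdot)$ are nonincreasing, $J\subseteq I(\ell_m)$ for every $m$. Using $S\ge0$, we get

$$\sum_m\frac{|\Omega_k(\ell_m)|}{s(I(\ell_m))}\le\frac{W_{e(\ell_R)}-W_{i(\ell_1)}}{s(J)}=\frac{s(J)-S(J)}{s(J)}\le1.$$

Integrating over $\xi\in[0,c_k)$ gives (14).

Finally, sum (14) over $k$ and apply (13). Since $\sum_kc_k=V(S)$, this yields (11). ∎

**Proof of Corollary 1.** By compactness, $V$ is lower semicontinuous, and hence measurable. Feasibility can be tested with every $p_k$ at its maximum. So $\{V<\infty\}$ is a projection of a polyhedron, and is therefore closed and convex. It contains $\mathbb ES$, and thus every larger vector.

For $\delta>0$, apply Theorem 1 to $s^\delta=s+\delta\mathbf 1$. Since $\mathbb ES\le qs^\delta$,

$$\mathbb EV(S)\ge V(s^\delta)-\pi^\top\mathbb ES\ge(1-q)V(s^\delta).$$

Let $\delta\downarrow0$ and use lower semicontinuity. ∎

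**Proof of Theorem 2.** Take a snapshot, and let $\theta_j$, $s_{jr}$ and $S_{jr}$ be as in Lemma 2. Form a chain problem whose states are the heads along the line, with their bounds from (5). Its steps are the stations and segments in order.

- At a station, $\mathcal A_k$ is the set of pairs of pump head and power cost allowed by (3), and $s_k=S_k=0$.
- At segment $(j,r)$, $\mathcal A_k=\{(-\varphi_{jr}(\theta_j)-s_{jr}-\Delta Z_{jr},\,0)\}$, $s_k=s_{jr}$ and $S_k=S_{jr}$.

By (1), (2) and (8), the pumps and heads of the snapshot are almost surely feasible for the supply $S$. Hence $\mathbb EV(S)\le P$, and Corollary 1 gives $V(s)\le P/(1-q)$.

An optimal solution for the supply $s$ satisfies $H_{jr}\le H_{j,r-1}-\varphi_{jr}(\theta_j)-\Delta Z_{jr}$. Combine it with the temperatures $\theta_j$ and define the frictions by (2). By Lemma 2(i), the resulting vector meets the hypothesis of Lemma 3 and has fuel cost at most $G/q$. This proves (9).

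The factors in (9) have the form familiar from the filtering method of Lin and Vitter (1992). Optimizing over $q$ gives

$$C_s\le\inf_{0<q<1}\Big(\frac Gq+\frac P{1-q}\Big)=\big(\sqrt G+\sqrt P\big)^2\le2(G+P).$$

For the converse, choose $0<\varepsilon<q<1$ with $\alpha q<1$ and $\beta(1-q+\varepsilon)<1$. This is possible because $1/\alpha+1/\beta>1$. Example 1 with $w=1$ satisfies both assumptions. Each of its steady schemes has either $C_{fuel}=1>\alpha G$ or $C_{power}=1>\beta P$. ∎

**Proof of Theorem 3.** Take a snapshot and write $x=x_1$ and $w=w_1$, so that $P=w\,\mathbb Ex$. Let $A$ be an event of probability $q>0$, and apply Lemma 2 with this $q$. By (8),

$$\mathbb E[F_{1r}\mid A]\ge\varphi_{1r}(\theta_1)+s_{1r}-\mathbb ES_{1r}/q\ge\varphi_{1r}(\theta_1).$$

Let $m$ be an admissible number of pumps with $m\ge\mathbb E[x\mid A]$. Apply Lemma 3 to the conditional means of the heads and frictions, with $m$ pumps and temperature $\theta_1$. This gives

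$$C_s\le wm+G/q.\tag{15}$$

If $\mathbb Ex$ is an integer, taking $A$ to be the whole space gives $C_s\le G+P$. Otherwise let $n=\lfloor\mathbb Ex\rfloor$. The same choice of $A$ gives

$$C_s\le wn+w+G.\tag{16}$$

The event $\{x\le n\}$ has positive probability and conditional mean at most $n$, whereas $\mathbb Ex>n$. Since the space is atomless, we can enlarge it to an event $A$ with $\mathbb E[x\mid A]=n$. Let $q=\Pr(A)$. Outside $A$ we have $x\ge n+1$, so $P\ge w(n+1-q)$.

Now add $1-q$ times (16) to $q^2$ times (15) with $m=n$:

$$(1-q+q^2)C_s\le(1-q+q^2)wn+(1-q)w+G\le P+G.$$

Since $1-q+q^2\ge3/4$, the bound follows. In Example 1 with $q=w=1/2$ and $\varepsilon\to0$, we have $C_s\to1$ and $G+P\to3/4$. So the constant is sharp. ∎

**Proof of Theorem 4.** *Blocks.* For each $n\in\{6,8,9,12\}$, partition the stations $1,\dots,72$ into $72/n$ blocks of $n$ consecutive stations. This gives 35 blocks.

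Any two sizes $n<n'$ satisfy $n'-n=\gcd(n,n')$, and all cut points of the two partitions are multiples of this number. So no block lies inside another with room to spare at both ends. We can therefore list the blocks as $B_b=\{l_b,\dots,r_b\}$, $b=1,\dots,35$, with both $l_b$ and $r_b$ nondecreasing.

*The instance.* Fix $\eta\in(0,1)$ and put

$$U=16/\eta,\qquad\Lambda=1+4/\eta,\qquad K_n=\frac{16}{16-n+\eta}.$$

Every station has $\kappa_j=9/2$ and one CSP of head $\Lambda^{36}$ and cost 1. The outlet head of station $j$ is bounded above by

$$\overline H_{j0}=\sum_{b:\,j\in B_b}\Lambda^b\le\Lambda^{36}.$$

For a block $B_b$ of size $n$, let *test $b$* be a segment of type $(16-n+\eta,\ \Lambda^b/K_n,\ \Lambda^b)$ placed in section $r_b$. Let test 36 be a segment of type $(16,\Lambda^{36},\Lambda^{36})$ at the end of section 72. The tests are laid along the line in the order of their indices.

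Insert a *delay segment* before each test and in each section that has no test. Delay segments have $d=0$, and their values of $\gamma$ are so small that together they gain at most 1 unit of head. Choose their travel times so that, for each $b\le35$, the travel time $\sigma_b$ from station 1 to the entrance of test $b$ satisfies

$$\sigma_b+\eta\equiv r_b\pmod{16}.$$

Assumption 1 holds because friction is affine. At $u=U$ every segment gains head, so Assumption 2 holds with outlet heads 0.

*A schedule of cost 9.* The period is 16. Station 1 heats to $u=U$ during $[0,\eta)$, and there is no other heating. Pump $j$ runs during $[j-1,j)$ modulo 16. Each regulator throttles only as much as the bound $\overline H_{j0}$ requires. Then $G=9/2$ and $P=72/16=9/2$.

Test 36 always has $\bar u=1$ and loses no head. Now let $b\le35$ and $n=|B_b|$. All pumps of $B_b$ are off exactly during $[r_b,r_b+16-n)$ modulo 16. A whole hot slug is inside test $b$ during $[\sigma_b+\eta,\sigma_b+\eta+16-n]$ modulo 16, which covers those times. During them, $\bar u\ge U\eta/(16-n+\eta)=K_n$. So test $b$ can lose head only while a pump of $B_b$ runs, and it never loses more than $\Lambda^b$.

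We check by induction along the line that the heads are nonnegative. Fix a time and a point, and suppose that all heads upstream are nonnegative. Every running pump upstream then brings its outlet head to the upper bound. Let $j$ be the last station upstream whose outlet head equals $\overline H_{j0}$.

If there is no such station, no pump runs upstream, no regulator acts, and no head has been lost. Otherwise, no pump runs and no regulator acts between station $j$ and the point. A test $b$ that loses head on this stretch has $r_b\ge j$, and $B_b$ contains a running pump with index at most $j$. Hence $j\in B_b$. The total loss on the stretch is therefore at most $\overline H_{j0}$. Thus the schedule is feasible and $C_u\le9$.

*Steady schemes.* In a steady scheme, the excess temperature is nondecreasing along the line. Let $u$ be its final value, so the fuel cost is $9u/2$. If $u\ge4$, the cost is at least 18. Assume $u<4$. Since $K_n\ge16/11$, each test $b\le35$ then gains at most $3\Lambda^b$.

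Suppose $u\le(1-\eta)K_n$ and some block $B_b$ of size $n$ has no running pump. Every block containing station $l_b-1$ has index less than $b$. So the outlet head of that station is at most $\sum_{b'<b}\Lambda^{b'}$. If $l_b=1$, we start from the inlet head 0 instead. From there to test $b$, head is gained only in delay segments and in tests of smaller index. The head entering test $b$ is therefore at most

$$1+4\sum_{b'=1}^{b-1}\Lambda^{b'}<\frac{4\Lambda^b}{\Lambda-1}=\eta\Lambda^b.$$

But test $b$ loses at least $\eta\Lambda^b$, which is a contradiction. Hence at least $72/n$ pumps run whenever $u\le(1-\eta)K_n$. The same estimate for test 36, starting from the outlet of station 72, shows that $u>1-\eta$.

As $\eta\to0$, the thresholds $(1-\eta)K_n$ for $n=6,8,9,12$ tend to $8/5$, $2$, $16/7$ and $4$. This gives Table 2, so

$$\liminf_{\eta\to0}C_s\ge16.2=\tfrac95\cdot9.$$

Finally, $C_u\ge C_s/2>0$ by Theorem 2. ∎

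**Proof of Proposition 2.** First take Example 1 with $\varepsilon<1/3$, $q=1-2\varepsilon$ and $w=1/\varepsilon$, and bound the terminal head above by $\varepsilon$. Assumption 1 holds. The periodic schedule stays feasible and costs $q+3<4$. A steady scheme with the pump off would have $u=1$ and terminal head $2\varepsilon$, which is now forbidden. With the pump on, $u=q/(1+\varepsilon)$ is feasible. Hence $1/\varepsilon\le C_s<\infty$.

Next take one station with no pump, $\kappa_1=1$ and $u\in[0,1]$, with the head bounds of a linear instance. Let it be followed by one segment of travel time 1, friction $2-u^2$ and elevation difference $\varepsilon^2-2$, where $0<\varepsilon<1$. The friction is decreasing and Assumption 2 holds. The terminal head is the mean of $u^2$ over the segment minus $\varepsilon^2$, so $C_s=\varepsilon$. Heating to $u=1$ for a fraction $\varepsilon^2$ of each unit period is feasible and costs $\varepsilon^2$.

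In both cases $C_s/C_u\to\infty$ as $\varepsilon\to0$. ∎
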